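# Approximating Truncated Linear Metric Labeling to Within ε of the Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric labeling with the truncated linear metric $d(i,j)=\min\{M,|i-j|\}$ on the labels $1,\ldots,k$. Chekuri, Khanna, Naor and Zosin obtained a $(2+\sqrt2)$-approximation by rounding a linear program. Let $\alpha^*$ be the integrality gap of that program, taken over all $k$ and $M$. For every fixed $\varepsilon>0$ we give a randomized polynomial time $(\alpha^*+\varepsilon)$-approximation, where both $k$ and $M$ are part of the input. We also prove that $2.23<\alpha^*<2+\sqrt2$. Thus the algorithm improves on $2+\sqrt2$ for small $\varepsilon$, and under the Unique Games Conjecture its ratio is optimal up to $\varepsilon$. We do not find the value of $\alpha^*$, but we show that it is computable to any precision.

## 1 Introduction

In the metric labeling problem of Kleinberg and Tardos [10], the input is a graph $G=(V,E)$ on $n$ vertices with edge weights $w\ge0$, a metric $d$ on $k$ labels, and assignment costs $c\ge 0$. We seek a labeling $f$ that minimizes

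$$\sum_{u\in V}c(u,f(u))+\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)).$$

**The Truncated Linear Metric** The metric $\min\{M,|i-j|\}$ is used in image restoration and stereo matching, because it favors smooth labelings while capping the charge for a discontinuity. Gupta and Tardos [7] gave a 4-approximation for it by local search. Chekuri, Khanna, Naor and Zosin [3] introduced what is now called the earthmover relaxation, and rounded it with ratio $2+\sqrt2$. Kumar, Veksler and Torr [12] later matched this ratio with minimum cuts. We know of no better published ratio. The uniform metric, which is the case $M=1$, shows that the integrality gap is at least 2 [3, 10].

Manokaran, Naor, Raghavendra and Schwartz [13] proved the following under the Unique Games Conjecture. If some instance has earthmover integrality gap $\tau$, then labeling with the same labels and metric is NP-hard to approximate within any factor below $\tau$. (A proof of the conjecture was recently announced [14].) It is therefore natural to ask for an algorithm that attains the gap.

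**Our Results** Let $\alpha^*$ be the least number such that $\mathrm{OPT}\le\alpha^*\cdot\mathrm{LP}$ on all truncated linear instances. We prove the following.

- For every fixed $\varepsilon>0$, a randomized polynomial time algorithm finds a labeling of expected cost at most $(\alpha^*+\varepsilon)\,\mathrm{LP}$, for arbitrary $k$ and $M$. Moreover, $\alpha^*$ is computable to any precision (Theorem 1).
- $\alpha^*<2+\sqrt2$ (Theorem 2).
- $\alpha^*>2.23$ (Theorem 3).

These statements are unconditional. With [13], they show that $\alpha^*$ is the approximation threshold of the problem under the Unique Games Conjecture, and that neither of the two earlier bounds is the answer. The margin in Theorem 2 is small and we do not evaluate it. However, the algorithm automatically matches, up to $\varepsilon$, every valid upper bound on the gap. The exponent of its running time depends on $\varepsilon$.

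Karger et al. [9] showed by duality that multiway cut has a rounding scheme attaining its integrality gap. Such an argument does not by itself give an efficient algorithm. Efficient generic roundings, with an additive loss and a fixed alphabet, were given by Raghavendra and Steurer [15] and by Kumar et al. [11]. A multiplicative loss is more delicate: a general claim of this kind for minimization problems was withdrawn in [5].

Our main obstacle is that the label set is unbounded in two ways. The line is long, and an interval of length $M$ already holds many labels. Nearby labels cannot be merged, since their assignment costs are unrelated and the whole LP cost may come from moves between them. We therefore round a random sketch on constantly many labels, and recover a true label from a quantile. The central point is that the sketch has already paid for the movement caused by this recovery.

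**Outline:** Section 2 sets up the relaxation and the rounding framework. Section 3 treats a fixed label set, and Section 4 treats arbitrarily many labels in a bounded window. Section 5 assembles the algorithm. Section 6 bounds $\alpha^*$.

## 2 The Linear Program and Labeling Systems

Divide all distances by $M$. The labels become rational numbers, and $d(x,y)=\min\{1,|x-y|\}$. We add a symbol $*$, meaning "unlabeled", at distance 1 from every real number. A similar symbol appears in the non-opposite cuts of [1].

The relaxation of [3] chooses a distribution $\mu_u$ on the labels for every vertex $u$. It pays $\sum_x c(u,x)\mu_u(x)$ at $u$. On an edge it pays $w(u,v)$ times the cost, under $d$, of an optimal transportation of $\mu_u$ to $\mu_v$. We use the bound $\alpha^*<4$ from [3] freely.

By a *measure* $\mu$ we mean a finitely supported non-negative function on $\mathbb R$, and $|\mu|$ is its mass. There are two kinds of *elementary steps*. Moving mass $\delta$ over a distance $\ell$ has price $\delta\ell$. Inserting or deleting mass $\delta$ at a point has price $\delta/2$. Let $\|\mu-\nu\|$ be the least price of turning $\mu$ into $\nu$.

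This is the transportation norm of the line with a hub added at distance $1/2$ from every point. For distributions it therefore equals the transportation cost under $d$. An optimal sequence can be taken to consist of insertions of total mass at most $|\nu|$, then moves, then deletions, all on the two supports.

A *labeling system* on a family of measures consists of a measure space $(\Omega,\lambda)$ and, for every $\omega\in\Omega$, a map $f=f_\omega$ from the family to $\mathbb R\cup\{*\}$. The total measure of $\Omega$ need not be 1. Put

$$D(\mu,\nu)=\int d(f(\mu),f(\nu))\,d\lambda .$$

The system has *ratio* $\alpha$ if, for all $\mu,\nu$ and $Y\subseteq\mathbb R$,

- (S1) $\lambda\{f(\mu)\in Y\}\le\alpha\,\mu(Y)$,
- (S2) $\lambda\{f(\mu)\ne *\}\ge|\mu|$,
- (S3) $D(\mu,\nu)\le\alpha\|\mu-\nu\|$.

Since $D$ obeys the triangle inequality, it suffices to check (S3) on arbitrarily small elementary steps along an optimal sequence. When we add independent random choices to $\omega$, we keep the name $\lambda$ for the product measure. The next lemma is the iterative rounding of [10, 3].

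**Lemma 2.1** *Take a system of ratio $\alpha$ and finite total measure on the distributions $\mu_u$. Draw $\omega_1,\omega_2,\ldots$ independently in proportion to $\lambda$, and give $u$ the first value $f_{\omega_i}(\mu_u)$ other than $*$. The expected cost is at most $\alpha$ times the fractional cost.*

**Proof.** By (S1) and (S2), $u$ gets label $x$ with probability at most $\alpha\mu_u(x)$. For an edge $(u,v)$, the set of $\omega$ that label at least one endpoint has measure at least 1. The final distance is at most $d(f(\mu_u),f(\mu_v))$ at the first draw from this set. Its expectation is thus at most $D(\mu_u,\mu_v)$. □

## 3 Rounding on a Fixed Set of Labels

### 3.1 Finitely Many Measures

**Lemma 3.1** *Every finite family $\mathcal M$ of non-zero measures with rational supports has a system of ratio $\alpha^*$ with $\Omega$ finite.*

**Proof.** We start with the duality argument of [9]. For any finite family of distributions with rational supports, there is a random labeling $g$ with

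$$\mathbf{Pr}[g(P)=x]\le\alpha^*P(x),\qquad \mathbf E\,d(g(P),g(P'))\le\alpha^*\|P-P'\|.$$

Otherwise a separating hyperplane would give costs $c$ and weights $w$ with $\mathrm{OPT}>\alpha^*\mathrm{LP}$.

Fix a distribution $\pi$ of full support on $\mathcal M$, and let $\bar m=\sum_\mu\pi(\mu)|\mu|$. Let $X$ be the union of the supports. Place $N$ copies of $X$ on the line at mutual distance at least 1. For $z\in\mathcal M^N$, put $z_i$ on copy $i$ and divide by $S(z)=\sum_i|z_i|$. Apply $g$ to the resulting distributions and call the result $g(z)$. Let $p_i(z)$ be the corresponding point of $X$ if $g(z)$ lies in copy $i$, and $*$ otherwise.

Draw $z$ from $\pi^N$ and distinct indices $i,j$ uniformly. Let $f(\mu)$ be the value of $p_i$ after $z_i$ is replaced by $\mu$. Let $\lambda$ be $N\bar m$ times the probability. As $N\to\infty$ we have $\mathbf E[N\bar m/S]\to1$, even with two coordinates prescribed. So (S1) holds with $\alpha^*+o(1)$. Since $g(z)$ lies in exactly one copy,

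$$\sum_\mu\pi(\mu)\,\lambda\{f(\mu)\ne*\}=\bar m. \tag{1}$$

We turn to (S3). Write $z^{ab}$ for $z$ with $z_i=a$ and $z_j=b$. Changing coordinate $j$ changes $g$ with probability $O(1/N)$, and such a change affects at most two of the values $p_1,\ldots,p_N$. It therefore affects $p_i$ with probability $O(N^{-2})$. Conditioning on $z_i=a$ loses only a factor $1/\pi(a)$. Hence, with probability $1-O(N^{-2})$, the value $p_i(z^{ab})$ depends only on $a$ and the value $p_j(z^{ab})$ depends only on $b$.

On this event, the labels $g(z^{\mu\nu})$ and $g(z^{\nu\mu})$ cannot lie one in copy $i$ and the other in copy $j$. If they did, $g(z^{\mu\mu})$ or $g(z^{\nu\nu})$ would lie in both copies. So at most one term on the left below is positive, and

$$d(p_i(z^{\mu\nu}),p_i(z^{\nu\mu}))+d(p_j(z^{\mu\nu}),p_j(z^{\nu\mu}))\le d(g(z^{\mu\nu}),g(z^{\nu\mu})).$$

The two distributions on the right are within $2\|\mu-\nu\|/S$ of each other. Taking expectations gives $D(\mu,\nu)\le\alpha^*\|\mu-\nu\|+o(1)$.

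A system on $\mathcal M$ is a vector of weights on the finitely many maps $\mathcal M\to X\cup\{*\}$. Discard the all-$*$ map. Then (S1) bounds the weights, so the systems satisfying (S1) and (S3) with $\alpha^*$ form a polytope. Passing to a limit, this polytope contains a point satisfying (1), for each $\pi$ of full support. By the minimax theorem it contains a point satisfying (S2). □

### 3.2 All Measures on a Fixed Set

**Lemma 3.2** *Let $X\subset\mathbb Q$ be finite, $\Lambda$ a positive integer, and $0<\gamma<1/10$. There is a system of finite total measure on $[0,\Lambda]^X$ with*

$$\lambda\{f(\mu)\in Y\}\le\alpha^*\mu(Y)+\gamma,\qquad\lambda\{f(\mu)\ne*\}\ge|\mu|-\gamma,\qquad D(\mu,\nu)\le(\alpha^*+\gamma)\|\mu-\nu\|.$$

*Each $f_\omega$ is constant on the faces of a hyperplane arrangement whose size is bounded in terms of $X,\Lambda,\gamma$.*

We will take a system on a fine grid, blur it, and round the blurred labels again. This loses almost nothing where only two labels meet. To show that three labels rarely meet, we telescope over scales as in coarse differentiation [6]. Say that a three-term arithmetic progression has a *double change* if its middle point is colored differently from both ends.

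**Lemma 3.3** *If a coloring of $\{-2,\ldots,2\}^2$ gives distinct colors to $0$, $x=(1,0)$ and $y=(0,1)$, then it has a double change.*

**Proof.** Suppose not. Then, whenever $a$ and $b$ have different colors, the reflection $2b-a$ has the color of $b$. Let $x,y,0$ have colors $1,2,3$. The points $2x$ and $2y$ have colors 1 and 2, so by symmetry we may assume that $x+y$ has color 1. Then $y-x$ has color 2 and $x-y$ has color 3. Also $-x$ has color 3, so $x+2y$ has color 2 and $x-2y$ has color 1. Now $x,\ x-y,\ x-2y$ has a double change. □

**Proof of Lemma 3.2.** Constants in this proof depend on $X,\Lambda,\gamma$. Let $X^*=X\cup\{*\}$, with minimum distance $d_0$. Put $\beta=\gamma/20$ and $\beta'=\beta d_0/(3|X^*|)$.

*A selection rule.* Draw $\theta\in[\beta,1-\beta]$ and $\theta'\in[\beta',2\beta']$ uniformly. Given a distribution $q$ on $X^*$, call $a$ a candidate if $q_a>\theta'$.

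- If there is one candidate, select it.
- If there are two, say $a$ before $b$ in a fixed order, select $b$ when $\sum_cq_c\,d(a,c)>\theta\, d(a,b)$, and $a$ otherwise.
- If there are more, select $*$.

Call $q$ *triple* if three of its coordinates are at least $\beta'$. Suppose a coordinate crosses $\theta'$ at a point that is not triple. Then one label has weight above $1-\beta d_0$, and it is selected on both sides of the crossing. Write $|y|_d=\max_a|\sum_cy_c\,d(a,c)|$. Counting threshold crossings along a piecewise linear path $q(s)$, the expected distance between the first and last selections is at most

$$\int\Big(\frac{|\dot q|_d}{1-2\beta}+\frac{|\dot q|_1}{\beta'}\,\mathbf 1[q\text{ is triple}]\Big)ds. \tag{2}$$

*The system.* We choose $\zeta$ small, then $J$ large, then $\delta$ small. Apply Lemma 3.1 to the measures whose coordinates are positive multiples of $\delta$ up to $\Lambda+2$. Call the system $g$, and extend it to $[0,\Lambda+1]^X$ by rounding up. It satisfies (S1)–(S3) with additive error $O(\delta)$.

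Draw $v\in[\zeta,2\zeta]^X$ and $j\in\{J+1,\ldots,2J\}$ uniformly, and let $r=2^{-j}$. Let $U$ have a fixed piecewise polynomial $C^2$ density supported in $[0,1]^X$. For each $\omega$, let $q(x)$ be the law of $g(x+rU)$. Let $\hat q$ be its piecewise linear interpolation on the standard triangulation of mesh $\delta$. We obtain $f(\mu)$ by applying the selection rule to $\hat q(\mu+v)$. This map is polyhedral, as required.

The vector $\hat q(\mu+v)$ is the law of $g$ at a random point within $O(\zeta)$ of $\mu$. So the weight it puts outside $g(\mu)$ has integral $O(\zeta)$. By Markov's inequality, $\lambda\{f(\mu)\ne g(\mu)\}=O(\zeta)$. This gives the first two inequalities. For the third, we bound both terms of (2) along a direction $w$ with $\|w\|=1$.

*The first term.* The second derivatives of $q$ near $x$ are at most $O(r^{-2})$ times the fraction of a cube of side $O(r)$ around $x$ on which $g\neq*$. This fraction has integral $O(1)$ by (S1). Comparing $\partial_w\hat q(x)$ with $(q(x+\sqrt\delta\,w)-q(x))/\sqrt\delta$ and using (S3), we get

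$$\int|\partial_w\hat q(x)|_d\,d\lambda\le\alpha^*+O(\sqrt\delta/r^2).$$

*The second term.* We have $|\partial_w\hat q|_1=O(1/r)$ and $|\hat q-q|_1=O(\delta/r)$. Suppose $\hat q(x+v)$ is triple. Then three independent points $x+v+rU_i$ get distinct values of $g$ with probability $\Omega(1)$. In that case Lemma 3.3 gives a double change on one of $O(1)$ progressions with first term $x+v+ra$ and difference $rb$. Here $a$ and $b$ are bounded vectors determined by the $U_i$.

Fix $a$ and $b$, and let $e(r)=\mathbf E_v\,\lambda\{g(x+v)\ne g(x+v+rb)\}$. The measure inside the expectation is $O(r)$ at every point. Translating $v$ by $O(r)$ changes its law by $O(r/\zeta)$ in total variation. Hence the expected measure of a double change is at most $2e(r)-e(2r)+O(r^2/\zeta)$. Divide by $r$ and average over $j$. The terms $e(r)/r-e(2r)/(2r)$ telescope, so the second term of (2) contributes $O(1/J+2^{-J}/\zeta)$.

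For suitable parameters the two terms sum to at most $\alpha^*+\gamma$. □

## 4 Many Labels in a Bounded Window

Fix rationals $0<\varepsilon\le1/100$ and $0<\sigma<1/10$, and positive integers $R,\Lambda$. In this section and the next, the constants in $O(\cdot)$ are absolute.

**Lemma 4.1** *There is a system $p$ of finite total measure, defined on all measures on $[0,R]$ with mass in $[1/2,\Lambda]$, with the following properties.*

- *(a) $\lambda\{p(\mu)\in Y\}\le(\alpha^*+\varepsilon)\mu(Y)$.*
- *(b) $\lambda\{p(\mu)\ne*\}\ge|\mu|-2\sigma-\varepsilon$.*
- *(c) A move of mass $\delta$ over distance $\ell$ has $D\le(\alpha^*+O(\varepsilon))\delta\ell$.*
- *(d) An insertion of mass $\delta$ at $x$ has $D\le(\alpha^*+O(\varepsilon))\delta/2$, provided that $x$ lies in an interval of length at most $2\varepsilon$ which already has mass at least $3\sigma$.*

### 4.1 The Rounding Procedure

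Let $N$ be large, $h=R/N$ and $\kappa=\varepsilon/\Lambda$. We write $o(1)$ for quantities that vanish as $N\to\infty$, uniformly in the measures involved. Let $f$ be the system of Lemma 3.2 for $X=h\mathbb Z\cap[0,R+1]$ and $\gamma=N^{-2}$.

Let $\mu$ have mass $m$, distribution function $F(y)=\mu([0,y])$, and quantile function $Q(u)=\int_0^R\mathbf 1[F(y)<u]\,dy$. Let $\xi$ be a sum of two independent uniform variables on $[-\sigma/2,\sigma/2]$. Its density $\varphi$ is unimodal, at most $1/\sigma$, and $\sigma^{-2}$-Lipschitz. Define

$$W(u)=\kappa u+\int_0^R\mathbf{Pr}[F(y)+\xi<u]\,dy=\kappa u+\mathbf E\,Q(u-\xi).$$

This function is continuous and increases with slope at least $\kappa$.

*The sketch.* A *sample* $S$ consists of independent uniform points $y_1,\ldots,y_N\in[0,R]$ and independent copies $\xi_1,\ldots,\xi_N$ of $\xi$. Put

$$t_i=F(y_i)+\xi_i,\qquad W_S(u)=h\lfloor\kappa u/h\rfloor+h\,\#\{i:t_i<u\}.$$

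The *sketch* $\mu_S$ is the image under $W_S$ of Lebesgue measure on $[\sigma,m-\sigma]$. It is a measure on $X$. An empirical distribution function of $N$ points has expected uniform error $O(N^{-1/2})$ [4], so

$$\mathbf E\sup_u|W_S(u)-W(u)|=o(1). \tag{3}$$

*The center.* Fix $\omega$ and let $A=f_\omega(\mu_S)$. Let $b$ be the expected $d$-distance between the values of $A$ for two independent samples. Suppose $b<\varepsilon$. Some value $a$ has $\mathbf E_S\,d(A,a)\le b$. If $a=*$, the *center* is $*$. Otherwise the center is the zero of

$$\Psi(y)=\mathbf E_S\,\psi(A-y),$$

where $\psi$ clips its argument to $[-1/2,1/2]$ and $\psi(*-y)=0$. This is Huber's robust mean [8].

The map $A\mapsto\psi(A-y)$ is 1-Lipschitz for $d$, so $|\Psi(y)-\psi(a-y)|\le b$. On $[a-1/4,a+1/4]$ the slope of $\Psi$ lies between $-1$ and $-(1-4b)$. Hence the zero is unique and is within $b$ of $a$. In both cases, the expected distance from $A$ to the center is at most $2b$.

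*The label.* All measures share $\omega$, a sample $S$, one more copy $\xi_0$ of $\xi$, and a threshold $\theta$. The threshold has density $\varepsilon/\theta$ on $[\theta_0,\varepsilon]$, where $\theta_0=\varepsilon e^{-1/\varepsilon}$.

- Let $z$ be the center if $b<\theta$, and let $z=A$ otherwise.
- If $z=*$, set $p(\mu)=*$.
- Otherwise let $u$ be the point of $[\sigma,m-\sigma]$ nearest to $W^{-1}(z)$, and set $p(\mu)=Q(u-\xi_0)$.

The last step is the quantile rounding of [3], with a threshold supplied by the sketch.

### 4.2 Analysis

Subscripts $\mu,\nu$ indicate the measure to which a quantity belongs.

**Lemma 4.2** *We have $\int b\,d\lambda=o(1)$ and $\int d(z,A)\,d\lambda=o(1)$. For every interval $I$, bounded or not,*

$$\lambda\{z\in W(I)\}\le\alpha^*\,|I\cap[\sigma,m-\sigma]|+o(1).$$

**Proof.** By (3), two independent sketches are at expected distance $o(1)$. This gives the first claim. The second follows from $\mathbf E_S\,d(z,A)\le2b$.

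Let $\eta\to0$ slowly. Outside a set of measure $o(1)$, if $z\in W(I)$ then $A$ is within $\eta$ of $W(I)$. The sketch gives this neighborhood mass at most $|I\cap[\sigma,m-\sigma]|+2(\eta+\sup|W_S-W|)/\kappa$. Now apply Lemma 3.2 and (3). □

For two measures and a fixed $\omega$, let $V=\mathbf E_S\,d(A_\mu,A_\nu)$.

**Lemma 4.3** *For every $\omega$, $\ \mathbf E_{S,\theta}\,d(z_\mu,z_\nu)\le(1+O(\varepsilon))V$. If $b_\mu,b_\nu<\theta$ and $V\le1/10$, then either both centers are $*$, or both are real and*

$$z_\nu-z_\mu=\Psi_\nu(z_\mu)+O(\varepsilon)V,\qquad|\Psi_\nu(z_\mu)|\le V. \tag{4}$$

**Proof.** Suppose $b_\mu,b_\nu<\theta$. Then $d(z_\mu,z_\nu)\le V+4\varepsilon$, which suffices if $V>1/10$. If $V\le1/10$, the centers are both $*$ or both real. In the real case, the slope of $\Psi_\nu$ between them lies in $[-1,-1+4\varepsilon]$. Also $|\Psi_\nu(z_\mu)|=|\Psi_\nu(z_\mu)-\Psi_\mu(z_\mu)|\le V$. This proves (4).

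If $b_\mu,b_\nu\ge\theta$, the expected distance is $V$. If $\theta$ lies between $b_\mu$ and $b_\nu$, it is at most $V+2\theta$. Integrated over such $\theta$, the extra term is at most $2\varepsilon|b_\mu-b_\nu|\le4\varepsilon V$. □

**Lemma 4.4** *Let $\iota$ map $[\sigma,|\mu|-\sigma]$ into $[\sigma,|\nu|-\sigma]$, taking each endpoint to the corresponding endpoint. Put*

$$e(u)=\mathbf E\,|Q_\nu(\iota u-\xi)-Q_\mu(u-\xi)|,\qquad s(u)=W_\nu(\iota u)-W_\mu(u).$$

*If $z_\mu,z_\nu$ are real and $u=u_\mu$, then*

$$\mathbf E_{\xi_0}|p(\mu)-p(\nu)|\le e(u)+|z_\nu-z_\mu-s(u)|.$$

**Proof.** Since $Q_\nu$ is monotone, the left side is at most $e(u)+|W_\nu(u_\nu)-W_\nu(\iota u)|$. The two values of $W_\nu$ are the projections of $z_\nu$ and of $z_\mu+s(u)$ onto the interval $W_\nu([\sigma,|\nu|-\sigma])$. Projection does not increase distances. □

**Proof of Lemma 4.1.** *Parts (a) and (b).* By Lemma 4.2, $\lambda\{u\in I\}\le\alpha^*|I|+o(1)$ for every interval $I$. The level sets of $\varphi$ are intervals, so $u-\xi_0$ has density at most $\alpha^*+o(1)$ under $\lambda$. The event $p(\mu)=x$ confines $u-\xi_0$ to an interval of length $\mu(x)$. This gives (a). Part (b) follows from $|\mu_S|=m-2\sigma$ and $\int d(z,A)\,d\lambda=o(1)$.

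*Part (d).* Let $\nu$ be the result of the insertion and $J$ the given interval. Let $u_0$ be the midpoint of the range of quantiles of $\mu$ that $J$ occupies. Set $\iota u=u+\delta\,\mathbf 1[u>u_0]$.

The events $F_\nu(y)+\xi<\iota u$ and $F_\mu(y)+\xi<u$ can differ only in two situations:

- $y\ge x$, $u\le u_0$ and $F_\mu(y)<u_0+\sigma$;
- $y<x$, $u>u_0$ and $F_\mu(y)>u_0-\sigma$.

In both, $y\in J$. Moreover, $u-\xi$ must lie in an interval of length $\delta$ determined by $y$.

By the density bound above, it follows that $\int e(u)\,d\lambda\le2\varepsilon\delta(\alpha^*+\varepsilon)$. Matching the two sketches by $\iota$, it also follows that

$$\mathbf E\|\mu_S-\nu_S\|\le\delta/2+2\varepsilon\delta+(\kappa\Lambda+h)\delta,$$

where the last term comes from the floor in $W_S$.

Since $|s|\le e+\kappa\delta$, Lemma 4.4 bounds the expected distance between the labels by $d(z_\mu,z_\nu)+2e(u)+\kappa\delta$. The last two terms are needed only where $z_\mu$ is real, a set of measure at most $(\alpha^*+\varepsilon)\Lambda$. Integrating and using Lemma 4.3 gives (d).

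*Part (c).* By subdividing and by symmetry, we may assume the following. Mass $\delta$ moves from $x$ to $x+\ell$, there is no atom strictly between these points, and $\delta,\ell\le N^{-2}$. On $I=[x,x+\ell)$ the function $F_\mu$ has a constant value $F$, and $F_\nu=F-\delta$. Elsewhere the two agree. Therefore

$$\int V\,d\lambda\le(\alpha^*+\gamma)\delta\ell,\qquad V\le\mathbf{Pr}[\text{some }y_i\in I]\le1/N.$$

Take $\iota$ to be the identity. Then

$$e(u)=s(u)=\ell\,\mathbf{Pr}[u-F\le\xi<u-F+\delta]\le\delta\ell/\sigma .$$

Here $e(u)$ is not negligible, and adding it to the cost of the sketch would lose a constant. The idea is that, when some $y_i$ falls in $I$, the point $t_i$ slides past the chosen quantile and forces $A$ to the right. So $V$ already includes this cost. We now make this precise.

The set where $\max\{b_\mu,b_\nu\}\ge\theta_0$ has measure $o(1)$. There we use the bound $d(z_\mu,z_\nu)+2\delta\ell/\sigma$ and Lemma 4.3. Elsewhere both $z$'s are centers, and there is no cost if both are $*$. Let $\Omega'$ be the remaining set of $\omega$. It has measure $O(\Lambda)$. For $\omega\in\Omega'$ write $z=z_\mu$, and let

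$$G=V+\Psi_\nu(z)=\mathbf E_S\big[d(A_\mu,A_\nu)+\psi(A_\nu-z)-\psi(A_\mu-z)\big].$$

The expression in brackets is never negative. By Lemma 4.4 and (4), the cost at $\omega$ is at most

$$\max\{z_\nu-z_\mu,\ 2s-(z_\nu-z_\mu)\}\le(1+O(\varepsilon))V+(2s-G)_+ .$$

It remains to prove

$$\int_{\Omega'}(2s-G)_+\,d\lambda=o(1)\,\delta\ell. \tag{5}$$

Let $T$ consist of the first $N-1$ sample pairs, and let $W_T$ be $W_S$, for $\mu$, without the last point. For real $t$, let $a(t)$ be the value of $f_\omega$ on the sketch of $\mu$ in which $t_N$ is set to $t$. If $y_N$ is the only sample point in $I$, then

$$A_\mu=a(t),\qquad A_\nu=a(t-\delta),\qquad\text{where } t=F+\xi_N .$$

Let $\eta\to0$ slowly. Call $(\omega,T)$, with $\omega\in\Omega'$, *typical* if

1. no point of $T$ lies in $I$, and $\sup|W_T-W|\le\eta$;
2. $z=W(u)$;
3. $d(a(t),z)\le\eta$ for all but finitely many $t$.

Each condition fails on a set of measure $o(1)$. For the first, use $\ell/h\le 1/N$ and (3). For the second, apply Lemma 4.2 to two half-lines. For the third, note that sliding $t$ across the whole line moves the sketch along a path of length at most $h\Lambda$. So the variation of the step function $a(\cdot)$, ignoring isolated points, has integral $O(h\Lambda)$. Also $a(t_N)=A_\mu$, whose expected distance from $z$ is at most $2b_\mu$. Markov's inequality now applies.

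Fix a typical pair and let $\Gamma(t)=\mathbf 1[a(t)\le W_T(t)]$. Up to finitely many points, $\Gamma=1$ to the right of $u+2\eta/\kappa$ and $\Gamma=0$ to the left of $u-2\eta/\kappa$. Hence $\int(\Gamma(t)-\Gamma(t-\delta))\,dt=\delta$. The set

$$B=\{t:\Gamma(t)=1,\ \Gamma(t-\delta)=0\}$$

therefore has length at least $\delta$, and it lies within $o(1)$ of $u$. Since $\varphi$ is Lipschitz,

$$\mathbf{Pr}[F+\xi_N\in B]\ge\delta(\varphi(u-F)-o(1))\ge s/\ell-o(1)\,\delta .$$

Let $t\in B$. If $a(t-\delta)>a(t)$, the difference is at least $h$, and the bracket in the definition of $G$ is at least $2h$. Otherwise $a(t)$ lies in $Y=(W_T(t-\delta),W_T(t)]$, and we call the outcome *exceptional*.

For fixed $T$ and $t$, the sketch gives $Y$ mass at most $\delta$, so $\lambda\{a(t)\in Y\}=O(N^{-2})$. Moreover, $Y$ is empty unless $W_T$ jumps in $[t-\delta,t]$. This has probability $O(N\delta/\sigma)$, since $W_T$ has $O(N)$ jumps in the relevant range. Thus exceptional outcomes have total measure $o(1)\,\delta$.

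Any of the $N$ indices may be the only one in $I$, and $N\,\mathbf{Pr}[y_N\in I]=\ell/h$. Consequently, for each $\omega\in\Omega'$,

$$G\ge\frac\ell h\cdot2h\cdot\Big(\mathbf{Pr}[\text{typical}]\,\frac s\ell-o(1)\,\delta-\mathbf{Pr}[\text{exceptional}]\Big).$$

Using $s\le\delta\ell/\sigma$ and integrating over $\Omega'$ gives (5). We fix $N$ large enough for all four parts. □

## 5 The Algorithm for the Truncated Line Metric

### 5.1 Removing the Restriction on Insertions

**Lemma 5.1** *There is a system of finite total measure and ratio $\alpha^*+O(\varepsilon)$ on all measures on $[0,R]$ with mass in $[1,\Lambda]$.*

**Proof.** We discard a little mass, so that what remains is always close to a substantial part of the measure.

Divide the line into cells of length $\rho=\varepsilon^2$, with a uniformly random shift. At most $K=\lceil R/\rho\rceil+1$ cells meet $[0,R]$. Let $H$ be large in terms of $\varepsilon$ and $R$, and put $\tau_1=\varepsilon/(2K^2)$. Draw $\tau$ with density $1/(H\tau)$ on $[e^{-H}\tau_1,\tau_1]$. Fix $\sigma\le e^{-H}\tau_1/3$.

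A cell is *heavy* if its mass is at least $\tau$, and *light* otherwise. A *gap* is a maximal run of light cells that lies between two heavy cells and has length at least $\varepsilon$. Cut every gap at a uniformly random relative position, shared by all measures. From each resulting piece of $\mu$, remove the leftmost $K\tau$ and the rightmost $K\tau$ units of mass, or everything if the piece is smaller. Call the result $\bar\mu$. Then $\bar\mu\le\mu$, and at most $2K^2\tau\le\varepsilon$ mass is removed.

We output $p(\bar\mu)$, where $p$ is the system of Lemma 4.1 with mass bound $2\Lambda$. After $\lambda$ is multiplied by $1/(1-3\varepsilon)$, both (S1) and (S2) hold. For (S3), consider a sufficiently small insertion or move from $\mu$ to $\nu$, with masses in $[1,2\Lambda]$. Below, $D$ refers to $p$.

Every measure of mass at least $1/2$ has a cell of mass at least $3\sigma$. Any insertion can be made there and then moved into place. Passing through the pointwise minimum of $\bar\mu$ and $\bar\nu$, we get the crude bound

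$$D(\bar\mu,\bar\nu)=O(R)\,|\bar\mu-\bar\nu|_1. \tag{6}$$

*The heavy cells differ.* This confines $\tau$ to at most two intervals of length $\delta$. For a move, it also needs a cell boundary inside the move, which has probability at most $\ell/\rho$. Here $|\bar\mu-\bar\nu|_1=O(K^2\tau)$. So this case contributes $O(RK^2\delta/H)$, with a further factor $\ell/\rho$ for a move. This is negligible for large $H$.

From now on the heavy cells, and hence the cuts, agree. An insertion into a piece adds a non-negative measure of mass at most $\delta$ to the trimmed piece. A move within a piece changes its quantile function by $\delta\ell$ in $L_1$, so it costs at most $(\alpha^*+O(\varepsilon))\delta\ell$. Given the cells and $\tau$, a move crosses a cut with probability at most $\ell/\varepsilon$. By (6), an insertion or a move across a cut costs $O(R\delta)$.

*Some cell has mass in $[\tau,3K\tau)$ under $\mu$ or $\nu$.* This has probability $O(K\log K/H)$. By the preceding bounds, it contributes at most $\varepsilon$ times the price of the step when $H$ is large.

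*The remaining case.* The light cells have total mass below $K\tau$, and every heavy cell has mass at least $3K\tau$. So trimming stops inside the first and last heavy cells of each piece, and every heavy cell keeps mass at least $3\sigma$. Every point in the support of $\bar\nu$ is within $\varepsilon$ of a heavy cell. Lemma 4.1(d) therefore applies to an insertion.

Consider a move inside a gap of length $r$. It has no effect unless it crosses the cut, which has probability $\ell/r$. In that case, mass $\delta$ passes between the two heavy cells that border the gap. The expected cost is at most

$$(\ell/r)(\alpha^*+O(\varepsilon))\,\delta\,(r+2\rho)=(\alpha^*+O(\varepsilon))\delta\ell .$$

Any other move stays within a piece, unless it crosses both a cell boundary and a cut. That has probability at most $\ell^2/(\rho\varepsilon)$, which is negligible for small $\ell$. □

### 5.2 Arbitrary Masses on the Whole Line

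**Theorem 1** *For every fixed $\varepsilon>0$ there is a randomized algorithm, running in expected polynomial time, that finds a labeling of expected cost at most $(\alpha^*+\varepsilon)\,\mathrm{LP}$ for every truncated linear instance. The number $\alpha^*$ is computable to any precision.*

**Proof.** It suffices to reach $\alpha^*+O(\varepsilon)$. Take $R=\lceil1/\varepsilon\rceil$ and $\Lambda=2^R$. Let $\alpha$ be the ratio of the system of Lemma 5.1, and $Z$ its total measure.

*Scales.* Draw $\zeta\in[0,1)$ uniformly. For each $c=\Lambda^{\zeta+j}$, $j\in\mathbb Z$, take a disjoint copy of that system with its measure multiplied by $c$. This copy gives $\mu$ the label of $\mu/c$ if $c\le|\mu|<c\Lambda$, and $*$ otherwise. Properties (S1) and (S2) are preserved. For non-zero measures,

$$D(\mu,\nu)\le\alpha\|\mu-\nu\|+\alpha(|\mu|+|\nu|)\,\frac{\big|\ln|\mu|-\ln|\nu|\big|}{\ln\Lambda}.$$

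Apply this along a fine subdivision of the segment from $\mu$ to $\nu$. In the limit, the second terms sum to $2\alpha\big||\mu|-|\nu|\big|/\ln\Lambda=O(\varepsilon)\|\mu-\nu\|$. By (S1), the bound extends by continuity to the zero measure.

*Windows.* Divide the line into windows of length $R$, with a uniformly random shift. Take a disjoint copy of the last system for each window, acting on the restriction of $\mu$ to that window. A move of length $\ell$ crosses a boundary with probability at most $\ell/R$. It then becomes a deletion and an insertion. So the ratio grows by a factor of at most $1+1/R$.

*Implementation.* We solve the LP and apply Lemma 2.1. Given the two shifts, at most $nk$ pairs of a window and a scale are occupied, and each has $c\le1$. We keep only these, and pad with the all-$*$ map to total measure $nkZ$. A given vertex is labeled in each round with probability at least $1/(nkZ)$. So the expected number of rounds is polynomial.

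Lemma 3.1 is used for a single finite grid, which depends only on $\varepsilon$. Its system is found by a linear program of constant size. Within a round, the only non-trivial task is to compute the law of $A$ for fixed $\omega$. The variables $t_1,\ldots,t_N$ are independent, with a piecewise linear density of $O(k)$ pieces. The label $A$ is a polyhedral function of them, of constant complexity. Each probability is thus a sum of $k^{O(N)}$ integrals of polynomials over polytopes in constant dimension. From this law we obtain $b$, the center and $u$, by solving piecewise linear and piecewise quadratic equations.

We have described the random choices as real numbers. After obvious changes of variable, the outcome of a round is a semialgebraic function of constantly many independent reals with bounded densities. It changes at most exponentially often along any coordinate line. Hence polynomially many random bits reproduce it up to an exponentially small error probability. This is negligible when $\mathrm{LP}>0$, since the LP value has polynomial bit length. When $\mathrm{LP}=0$ the output has cost zero, because equal distributions get equal labels from their supports.

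*Computability.* The constant-size program can also find the least ratio $\alpha_0\le\alpha^*$ of a system on the grid. All the estimates above are effective, and they hold with $\alpha_0$ in place of $\alpha^*$. They therefore give $\alpha_0\le\alpha^*\le\alpha_0+O(\varepsilon)$. □

## 6 Bounds on the Integrality Gap

### 6.1 The Upper Bound

**Theorem 2** *$\alpha^*<2+\sqrt2$.*

We modify the interval rounding of [3]. Labels near the far end of the interval get a little extra weight, so that the threshold tends to stop short of that end.

**Proof.** Let $a>0$ be small and $L=\sqrt2+\frac74a^4$. In this proof, $o(1)$ refers to $a\to0$. Reflect the line with probability $1/2$, and draw $\rho$ from the exponential distribution with mean $a^2$. Choose $c\in\mathbb R$ and $\theta>0$ according to the measure $dc\,d\theta/L$. On $I=[c-L,c]$ put

$$w(y)=1+a^5+\rho\, e^{(y-c)/a^2},\qquad C(y)=\int_{[c-L,y]}w\,d\mu .$$

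If $\theta\le\mu(I)$, output the least $y$ with $C(y)\ge\theta$. Otherwise output $*$. Since $\mathbf E\int_Iw\le L+La^5+a^4$, property (S1) holds with $1+o(1)$. Property (S2) holds with equality. On any instance only a set of finite measure matters, so by Lemma 2.1 it remains to check (S3).

*Moves.* For fixed $c$, the cost is at most the change in $\mu(I)$ plus the $L_1$ change in $C$. The indicator of $I$ has total variation 2. The restriction of $w$ to $[c-L,y]$, extended by zero, has total variation $2w(y)$. Integrating over $c$, the ratio for a move is at most

$$\frac{2+2\,\mathbf E\int_Iw}{L}\le2+\sqrt2-\Big(\frac74-\sqrt2-o(1)\Big)a^4 .$$

*Insertions.* Let $Z$ be the least $y\in I$ with $C(y)\ge\mu(I)$. Then

$$Z\le y\iff\int_{[c-L,y]}(w-1)\,d\mu\ge\mu((y,c]). \tag{7}$$

Inserting mass $\delta$ at $x\in I$ costs at most $\delta+\delta\,w(x)(Z-x)_+$. Let

$$g=\mathbf E\int_x^{x+L}\big(c-\max\{Z,x\}\big)\,dc,$$

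where the expectation includes the reflection. The ratio for an insertion is then at most $2+L+O(a^5)-2g/L$. We show that $g\ge(L-o(1))a^4$, uniformly in $\mu$ and $x$. This bounds the ratio by $2+\sqrt2-(\frac14-o(1))a^4$ and proves the theorem.

Let $m_0=\mu([x-a,x+a])$. Suppose that $a^5\mu([x-L+a,x])\ge m_0$ in one of the two orientations. In that orientation, (7) gives $Z\le x$ for all $c\in[x,x+a]$. So $g\ge a^2/4$, which is enough.

Otherwise both $[x-L+a,x]$ and $[x,x+L-a]$ have mass below $m_0/a^5$. Fix either orientation, and put $H(y)=\ln\int_{[x-a,y]}e^{t/a^2}d\mu(t)$. Then

$$H(x+L-a)-H(x+a)\le L/a^2+\ln(2/a^5)=(1+o(1))L/a^2 .$$

Let $s>0$ and $c\in[x+a+s,\ x+L-a]$, and write $\Delta=H(c)-H(c-s)$. By (7), we have $Z\le c-s$ whenever $\rho\ge e^{s/a^2}(e^\Delta-1)$. This event has probability

$$\exp\big(-a^{-2}e^{s/a^2}(e^\Delta-1)\big),$$

which is decreasing and convex in $\Delta\ge0$.

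Take $s=a^4t$ with $t$ fixed. Since $H$ is monotone, the average of $\Delta$ over $c$ is at most $(1+o(1))a^2t$. By Jensen's inequality, the average probability is at least $e^{-t}-o(1)$. Integrating over $t$ with Fatou's lemma gives $g\ge(L-o(1))a^4$. □

### 6.2 The Lower Bound

**Theorem 3** *$\alpha^*>2.23$.*

The proof uses the fact that the net flow across the interface between two labels is linear in the direction of change. Chakarov and Makarychev [2] also argue through such interfaces, for multiway cut.

**Proof.** Apply Lemma 3.2 to $K$ points spaced $2/3$ apart, numbered $1,\ldots,K$. Put $\alpha=\alpha^*+\gamma$. Let $e_i$ be the unit mass at point $i$, and let $e_*=0$. Let $T_i(\mu)=\lambda\{f(\mu)=i\}$ and $T=\sum_iT_i$. These functions are Lipschitz.

For distinct values $a,b$, including $*$, consider the facets that separate $f_\omega=a$ from $f_\omega=b$. Take their surface measure times the unit normal pointing towards $b$, and integrate over $\omega$. Call this vector measure $J_{ab}=-J_{ba}$. Apply the bound on $D$ to short segments and use Fatou's lemma. This shows that $J_{ab}$ has a bounded density, and that for almost every $\mu$ and every direction $w$,

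$$\sum_{\{a,b\}}d(a,b)\,|J_{ab}\cdot w|\le\alpha\|w\|,\qquad\nabla T_i=\sum_aJ_{ai}. \tag{8}$$

Put $g_i=\partial_iT_i$ and $c_i=\partial_iT=\sum_bJ_{*b}\cdot e_i$. Let $y_i=(J_{i-1,i}+J_{i+1,i})\cdot e_i$, omitting missing neighbors. Taking $w=e_i$ in (8) gives

$$|c_i|+\tfrac23|y_i|\le\alpha/2. \tag{9}$$

The closed tour $0,e_1,\ldots,e_K,0$ has length at most $(2K+1)/3$. Along it, the linear function $w\mapsto J_{ab}\cdot w$ varies by at least $2|J_{ab}\cdot(e_b-e_a)|$. Summing (8) over the steps of the tour gives

$$\sum_i\big(g_i-\tfrac13y_i\big)=\sum_{\{a,b\}}d(a,b)\,J_{ab}\cdot(e_b-e_a)\le\frac{\alpha(2K+1)}6. \tag{10}$$

Now take $\mu=s\,(E_1,\ldots,E_K)$. Here the $E_i$ are independent exponentials of mean 1, and $s$ has density $1/(s\ln S)$ on $[1,S]$. Choose $i$ uniformly. Extend $f$ outside $[0,\Lambda]^K$ by capping coordinates. The resulting errors vanish as $\Lambda\to\infty$, since $g_i,c_i,y_i$ stay bounded. We then let $\gamma\to0$ and $S,K\to\infty$, and write $o(1)$ for all the errors.

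We have $T\ge|\mu|-\gamma$, and $T_i\le\gamma$ when $\mu_i=0$. Integrating by parts in $E_i$ gives $\mathbf E\,g_i\ge\mathbf E[T_i/s]-\gamma\ge1-o(1)$. By (10),

$$\mathbf E|y_i|\ge3-\alpha-o(1).$$

Next, $\frac{d}{ds}T(sE)=\sum_iE_ic_i$. Integrating by parts in $s$, with a boundary term of $O(1/\ln S)$, gives $\mathbf E[E_ic_i]\ge1-o(1)$.

By (9), $|y_i|\le3\alpha/4$. Since $E_i$ has density at most 1,

$$\mathbf E[E_i|y_i|]\ge\int_0^\infty\Big(\mathbf E|y_i|-\frac{3\alpha t}4\Big)_+dt=\frac{2(\mathbf E|y_i|)^2}{3\alpha}.$$

Multiply (9) by $E_i$, take expectations, and pass to the limit. We obtain

$$1\le\frac{\alpha^*}2-\frac{4\,(3-\alpha^*)_+^2}{9\,\alpha^*}.$$

The right side increases with $\alpha^*$, and at $2.23$ it is below $0.997$. □
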